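# Single-Source Network Design with Arbitrary Vertex Connectivity Requirements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In single-source survivable network design, the input is an undirected graph with nonnegative edge costs, a source $s$, and a requirement $r_t\le k$ for each terminal $t$. The task is to find a cheapest subgraph in which each $t$ is joined to $s$ by $r_t$ internally vertex-disjoint paths. We give a deterministic polynomial-time $O(k\log k)$-approximation for arbitrary requirements. The best previous ratio was $O(k^2)$, and $O(k\log k)$ was known only for equal requirements. The main step is an $O(k)$-approximation for giving one more path to each terminal of a set whose present connectivities are below $k$ but otherwise arbitrary. When all requirements lie between $k-\Delta$ and $k$, our ratio improves to $O(k\log(\Delta+2))$.

**Keywords:** Approximation Algorithms, Survivable Networks, Rooted Connectivity, LP Rounding.

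## 1. INTRODUCTION

The *survivable network design problem* (SNDP) asks for a cheapest subgraph with a prescribed number of disjoint paths between each pair of vertices. Let $n$ be the number of vertices and $k$ the largest requirement. For edge-disjoint paths, Jain [13] gave a 2-approximation. For internally vertex-disjoint paths, Chuzhoy and Khanna [6] gave an $O(k^3\log n)$-approximation.

This paper concerns the vertex-disjoint problem when every requirement is between a fixed source $s$ and a terminal $t$. We call it *single-source SNDP*. An instance is *uniform* if all terminals have the same requirement.

Chakraborty, Chuzhoy and Khanna [2] obtained the first nontrivial guarantee for $k\ge3$, a randomized $k^{O(k^2)}\log^4n$-approximation. They proved it for uniform instances, and extended it to arbitrary requirements by solving one uniform instance for each requirement value. This extension loses a factor of $k$, which is negligible next to their ratio but has mattered ever since. Chuzhoy and Khanna [5] reached $O(k\log n)$ for uniform instances and $O(k^2\log n)$ in general; see also [3, 17].

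Nutov [18] removed the dependence on $n$. His paper states a ratio of $O(k\log k)$ for arbitrary single-source requirements. However, its erratum [19] restricts that ratio to uniform instances and records $O(k^2)$ as the best known ratio in general. We know of no later improvement.

A polynomial dependence on $k$ is necessary. For every $\epsilon>0$ and all large $k$, even uniform instances are NP-hard, under randomized reductions, to approximate within $k^{1/5-\epsilon}$ [16]. In a different setting, Long, Mahabadi and Tarnawski [15] recently gave an $O(k+\log n)$-approximation for making selected pairs $(k+1)$-connected when a $k$-connected spanning subgraph is free.

**Results.**

Our main result improves the ratio for single-source SNDP from $O(k^2)$ to $O(k\log k)$, and so establishes the bound withdrawn in [19]. Throughout, graphs are undirected, costs are nonnegative and on the edges, instances are feasible, and $k\ge 2$.

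**Theorem 1** *Single-source SNDP with arbitrary requirements $r_t\in\{1,\dots,k\}$ has a deterministic polynomial-time algorithm whose solution costs $O(k\log k)$ times the optimum of the set-pair LP relaxation.*

The running time is polynomial also when $k$ is part of the input. Theorem 1 follows from an augmentation result, which was known when all the terminals start with the same connectivity [18].

**Theorem 2** *Let $H$ be a subgraph, and let $U$ be a set of terminals whose connectivities to $s$ in $H$ are less than $k$ and not necessarily equal. There is a deterministic polynomial-time $O(k)$-approximation for the cheapest set of edges whose addition to $H$ increases the connectivity of every terminal in $U$.*

The logarithm in Theorem 1 can be made to depend only on the spread of the requirements.

**Theorem 3** *If all requirements lie in $\{k-\Delta,\dots,k\}$, where $0\le\Delta<k$, then single-source SNDP has a deterministic polynomial-time $O(k\log(\Delta+2))$-approximation.*

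We do not know whether $O(k)$ is achievable for unrestricted requirements.

**Techniques.**

The outer structure of the algorithm is taken from earlier work. Connectivity is raised in phases, starting with the largest deficiency, as in Goemans et al. [10]. Within a phase we follow Nutov [18]: we repeatedly cover the families of minimum cuts that surround a single *core*, and each repetition doubles the number of terminals in every remaining cut. Such families also appear in [14, 7]. The obstacle is that cores occur at up to $k$ connectivity levels, and paying $O(k)$ times the LP value at each level gives $O(k^2)$.

We make the levels share edges. A small random set of cores buys covers drawn from the fractional solution, and every core then completes its own cover by a shortest path. This is an instance of the sample-and-augment scheme of Gupta, Kumar, Pál and Roughgarden [11]. Drawing paths from the LP, and profiting from edges that many terminals use, are ideas from [2].

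Our contribution is the analysis across levels. Apart from a bounded number of conflicts, the cover of one core acts as a sink for any core of a lower level: reaching it is enough. We also show that such a cover can make only $2R$ conflict-free progress within distance $R$ of the lower core. Hence, if many cores use the edges near a given core, a sampled cover is likely to pass nearby. A classical integral inequality turns these estimates into a cost bound with no dependence on $n$.

## 2. PRELIMINARIES

**Problem Statement.**

We are given $G=(V,E)$, costs $c_e\ge0$, a source $s$, terminals $T\subseteq V\setminus\{s\}$, and requirements $r_t\in\{1,\dots,k\}$. For $H\subseteq E$, let $\kappa_H(t)$ be the maximum number of internally vertex-disjoint $t$–$s$ paths in $(V,H)$. We seek a cheapest $H$ with $\kappa_H(t)\ge r_t$ for all $t\in T$, and we write $\mathsf{OPT}$ for its cost.

**Bisets and the LP Relaxation.**

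A *biset* is a pair $A=(A^\circ,A^+)$ with $A^\circ\subseteq A^+\subseteq V\setminus\{s\}$. Its *inner part* is $A^\circ$, and its *boundary* is $\partial A=A^+\setminus A^\circ$. Containment, intersection and union are taken coordinatewise, and
$$A\setminus B=(A^\circ\setminus B^+,\;A^+\setminus B^\circ).$$
An edge *covers* $A$ if it has one end in $A^\circ$ and the other outside $A^+$. Let $\delta(A)$ be the set of these edges, and let $\psi_H(A)=|\partial A|+|\delta(A)\cap H|$. Menger's theorem gives $\kappa_H(t)=\min\{\psi_H(A):t\in A^\circ\}$. We use the standard inequalities [8, 18]
$$\psi_H(A)+\psi_H(B)\ \ge\ \max\{\psi_H(A\cap B)+\psi_H(A\cup B),\ \ \psi_H(A\setminus B)+\psi_H(B\setminus A)\}.\tag{1}$$

The set-pair relaxation [9] is
$$\text{(LP)}\qquad \min\ c(x)=\sum_e c_ex_e\quad\text{s.t.}\quad x(\delta(A))\ge r_t-|\partial A|\ \ \ \forall A,\ \forall t\in A^\circ\cap T;\qquad 0\le x\le1 .$$
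It can be solved in polynomial time. We fix an optimal solution $x$, so that $c(x)\le\mathsf{OPT}$.

Split each vertex $v$ into two *nodes* $v^\circ$ and $v^+$, and identify a biset $A$ with the node set $\{v^\circ:v\in A^\circ\}\cup\{v^+:v\in A^+\}$. Give capacity 1 to the arc $v^+\to v^\circ$ and infinite capacity to its reverse. For each $uv\in H$, add the arcs $u^\circ\to v^+$ and $v^\circ\to u^+$ with capacity 1. The finite $t^\circ$–$s^+$ cuts of this network are the bisets $A$ with $t\in A^\circ$, and their capacities are $\psi_H(A)$. Thus one minimum cut computation minimizes $\psi_H$ over the bisets that contain some given nodes and avoid others.

**Tight Bisets.**

Fix $H\subseteq E$ and $U\subseteq T$, with $\kappa_H(t)<k$ for all $t\in U$. A biset $A$ is *tight for* $t\in U$ if $t\in A^\circ$ and $\psi_H(A)=\kappa_H(t)$. We then call $t$ an *owner* of $A$. Let $W(A)$ be the set of owners. A biset is *tight* if it has an owner, and its *level* is then $\psi_H(A)\in\{0,\dots,k-1\}$.

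A subset of $E\setminus H$ increases the connectivity of every terminal in $U$ exactly when it covers every tight biset. A *fractional cover* is a vector $z\ge0$ on $E\setminus H$ with $z(\delta(A)\setminus H)\ge1$ for all tight $A$. These constraints can be separated by minimum cuts: multiply the capacities above by a large number, and add arcs of capacity $z_e$ for the edges of $E\setminus H$.

**Lemma 2.1** *Let $A$ be tight for $t$, and let $B$ be tight for $u$.*

*(a) If $u\in A^\circ$, then $A\cup B$ is tight for $t$ and $A\cap B$ is tight for $u$.*

*(b) If $u\notin A^+$ and $t\notin B^+$, then $A\setminus B$ is tight for $t$ and $B\setminus A$ is tight for $u$.*

*Proof.* In each case the two new bisets have $t$ and $u$, respectively, in their inner parts. Their values are therefore at least $\kappa_H(t)$ and $\kappa_H(u)$. By (1), both bounds hold with equality. □

A biset family is *uncrossable* if, for any two members $A,B$, it contains both $A\cap B$ and $A\cup B$, or both $A\setminus B$ and $B\setminus A$. We use the following known result.

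**Lemma 2.2 ([8, 4]; see also [18])** *Let an uncrossable biset family be given with a polynomial-time separation oracle for its fractional covers. One can find, in deterministic polynomial time, an edge set that covers the family and costs at most twice as much as an optimal fractional cover.*

## 3. Single-Source SNDP Algorithm

### 3.1 Algorithm Description

We first describe an augmentation procedure. Its input is a triple $(H,U,z)$, where $H$ and $U$ are as above and $z$ is a fractional cover. The input is *$m$-thick* if every tight biset has at least $m$ owners. Every input is 1-thick.

The procedure runs in iterations. An iteration receives an $m$-thick input with $m<k$ and returns a set $J\subseteq E\setminus H$. It is *successful* if:

**C1.** Every tight biset not covered by $J$ has at least $2m$ owners.

**C2.** $c(J)\le O(k/\sqrt m)\,c(z)$.

After the iteration we add $J$ to $H$, delete from $U$ the terminals whose connectivity has increased, restrict $z$ to the remaining edges, and double $m$. The new tight bisets are exactly the old ones not covered by $J$, and they keep their owners. So $z$ is still a fractional cover, and by C1 the new input is thick for the doubled value of $m$.

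Once $m\ge k$, the tight bisets form an uncrossable family. Indeed, let $A$ and $B$ be tight. Their boundaries have fewer than $k$ vertices, so there are $t\in W(A)\setminus\partial B$ and $u\in W(B)\setminus\partial A$. If $u\in A^\circ$ or $t\in B^\circ$, then Lemma 2.1(a) applies. Otherwise Lemma 2.1(b) applies. The procedure finishes by using Lemma 2.2.

The full algorithm starts with $H=\emptyset$ and runs *phases* $i=k,k-1,\dots,1$. Phase $i$ calls the procedure with $m=1$ and
$$U=\{t\in T:\kappa_H(t)=r_t-i\},\qquad z_e=x_e/i\quad(e\in E\setminus H).$$

**Theorem 4** *Suppose that all iterations are successful. On an $m$-thick input with $1\le m\le k$, the procedure covers all tight bisets at cost $O(k/\sqrt m)\,c(z)$. The full algorithm returns a feasible solution of cost $O(k\log k)\,c(x)$.*

*Proof.* The bounds in C2 decrease geometrically, and the final step costs at most $2c(z)$. This gives the first statement.

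We claim that $\kappa_H(t)\ge r_t-i$ for all $t$ at the start of phase $i$. This is clear for $i=k$. In phase $i$, a biset $A$ that is tight for $t\in U$ satisfies
$$x(\delta(A)\setminus H)\ \ge\ r_t-|\partial A|-|\delta(A)\cap H|\ =\ r_t-\kappa_H(t)\ =\ i .$$
Thus $z$ is a fractional cover. The phase raises the connectivity of each terminal in $U$, which maintains the claim, and it costs $O(k)\,c(x)/i$. After phase 1 all requirements are met. Summing over $i$ gives the cost bound. □

### 3.2 Iteration Description

Fix an $m$-thick input $(H,U,z)$ with $m<k$, and let $b=\lfloor k/m\rfloor$.

**Cores and Halos:** A *core* is a tight biset that contains no other tight biset of its own level. It may contain tight bisets of lower levels. The *halo* $\mathcal H(C)$ of a core $C$ consists of the tight bisets of the level of $C$ that contain $C$ and no other core of that level.

**Lemma 3.1** *Let $C\ne D$ be cores, and let $A\in\mathcal H(C)$ and $B\in\mathcal H(D)$.*

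*(a) A tight biset with an owner of $C$ in its inner part contains $C$. Moreover, $W(C)\cap W(D)=\emptyset$.*

*(b) $\mathcal H(C)$ is closed under union and intersection. If the level of $D$ is at least that of $C$, then $A^\circ\cap W(D)=\emptyset$.*

*(c) If $A^\circ$ contains an owner of $D$, then $A\cup B\in\mathcal H(C)$ and $A\cap B\in\mathcal H(D)$.*

*(d) If some owner of $D$ is outside $A^+$ and some owner of $C$ is outside $B^+$, then $A\setminus B\in\mathcal H(C)$ and $B\setminus A\in\mathcal H(D)$.*

*Proof.* Let $X$ be tight and let $w\in W(C)\cap X^\circ$. By Lemma 2.1(a), $X\cap C$ is tight for $w$, so it equals $C$. A common owner of $C$ and $D$ would thus give $C\subseteq D\subseteq C$. This proves (a). It also gives the following description, for any $t\in W(C)$:

> $(*)$ $\mathcal H(C)$ consists of the bisets that are tight for $t$ and whose inner parts contain no owner of another core of the same level.

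The closure in (b) follows from $(*)$ and Lemma 2.1(a). The second statement of (b) follows from $(*)$ when the levels are equal. An owner of a core of higher level cannot lie in $A^\circ$, because its connectivity exceeds $\psi_H(A)$.

In (c), part (b) shows that $D$ has a lower level than $C$. So $B^\circ$ contains no owner of any core of the level of $C$. Now Lemma 2.1(a) and $(*)$ give (c). Lemma 2.1(b) and $(*)$ give (d). □

Let $M_C$ be the largest member of $\mathcal H(C)$. A biset $A$ *blocks* a core $D$ if $W(D)\subseteq\partial A$. A core $C$ is *clear of* a core $D\neq C$ if some owner of $C$ lies outside $M_D^+$. The cores have disjoint owner sets, each of size at least $m$. This gives the first of the following properties.

**P1.** A tight biset blocks at most $b$ cores.

**P2.** For each core $D$, at most $b$ other cores of the same or a higher level fail to be clear of $D$.

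For P2, note that such a core has no owner in $M_D^\circ$, by Lemma 3.1(b). If it is not clear of $D$, then $M_D$ blocks it.

**Halo Networks:** Replace each edge of $E\setminus H$ by two opposite *arcs*, each with the cost and $z$-value of the edge. An arc $(u,v)$ *leaves* $A$ if $u\in A^\circ$ and $v\notin A^+$. The arcs leaving any tight biset have total $z$-value at least 1. Put
$$Z=\sum_{\text{arcs }a}c_az_a=2c(z).$$

For each core $C$ we build a network $N_C$ on the nodes, using the usual representation of a lattice of sets by a digraph. It has two kinds of arcs:

- For each arc $a=(u,v)$ there is a *priced* arc $u^\circ\to v^+$ of length $c_a$.
- There is a *free* arc $\alpha\to\beta$ of length 0 whenever every member of $\mathcal H(C)$ that contains the node $\alpha$ also contains $\beta$.

The start node is $t^\circ$ for some $t\in W(C)$, and the end node is $s^+$. Let $d_C(\alpha)$ be the distance from the start to $\alpha$, and let $L_C=d_C(s^+)$. For $0\le\theta<L_C$, define the *ball* $B_C(\theta)=\{\alpha:d_C(\alpha)\le\theta\}$.

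**Lemma 3.2** *The members of $\mathcal H(C)$ are exactly the node sets that contain the start, avoid the end, and have no outgoing free arc. In particular, every ball is a member. Moreover, $d_C(\alpha)$ is the minimum cost of an arc set that leaves every member not containing $\alpha$.*

*Proof.* Members clearly have the three properties. Conversely, let $S$ have them, and let $\alpha\in S$. Some member contains $\alpha$, since otherwise $\alpha\to s^+$ would be a free arc. The smallest such member consists of the heads of the free arcs out of $\alpha$, so it lies in $S$. Thus $S$ is a union of members, and hence a member.

A path from the start to $\alpha$ exits each member not containing $\alpha$ by a priced arc. Conversely, suppose that $\alpha$ cannot be reached using the free arcs and an arc set $Q$. Then $s^+$ cannot be reached either, since it has free arcs to all nodes. So the reachable set is a member that avoids $\alpha$ and is not left by $Q$. □

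These objects can be computed in polynomial time. Each terminal in $U$ has a smallest tight biset, and the cores are the minimal ones among these at each level. By $(*)$, each possible free arc can be tested with one minimum cut computation.

A *minimal cover* of $C$ is an inclusion-minimal arc set that leaves every member of $\mathcal H(C)$. The iteration has three stages.

**Flow Stage:** For each core we compute a distribution on its minimal covers. The next lemma is proved in Section 3.3.

**Lemma 3.3** *In polynomial time we can find, for each core $C$, an explicitly listed distribution of a random minimal cover $F_C$, such that $\Pr[a\in F_C]\le4z_a$ for every arc $a$, and*
$$\sum_C\mathbb E\,c(F_C)\le 2(2b+1)kZ.$$

**Sampling Stage:** Let $q=1/\lceil\sqrt{bk}\,\rceil$. Independently for each core $C$, draw $F_C$. Set $S_C=F_C$ with probability $q$, and $S_C=\emptyset$ otherwise. Put the edges underlying all the sets $S_C$ into $J$.

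**Completion Stage:** For a core $D$ and an arc set $F$, let $\sigma_D(F)$ be the minimum cost of an arc set that leaves every member of $\mathcal H(D)$ not covered by the edges underlying $F$. This is the start-to-end distance in $N_D$ when those edges are given cost zero. In particular, $\sigma_D(F)\le L_D$. Each core $D$ computes
$$\rho_D=\min_C\sigma_D(S_C)$$
and adds to $J$ the edges of an arc set attaining this value. The next lemma is the central estimate, and it is proved in Section 3.4.

**Lemma 3.4** $\ \sum_D\mathbb E\,\rho_D\le12\,(4/q+6b+1)\,Z$.

**Theorem 5** *A successful iteration can be carried out in deterministic polynomial time.*

*Proof.* For every outcome, $J$ covers all the halos. A tight biset not covered by $J$ therefore contains at least two cores of its own level. All their owners are its owners, so C1 follows from Lemma 3.1(a).

The cost of $J$ is at most $\Psi=\sum_Cc(S_C)+\sum_D\rho_D$. Since $1\le b\le k/m$, Lemmas 3.3 and 3.4 give
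$$\mathbb E\,\Psi\le\big(2q(2b+1)k+12(4/q+6b+1)\big)Z=O(\sqrt{bk})\,Z=O(k/\sqrt m)\,c(z).$$

Each $\rho_D$ is the minimum of independent random variables whose distributions are explicitly listed and have polynomial size. So the expectation of $\Psi$, conditioned on the values of any of the sets $S_C$, can be computed exactly in polynomial time. Fix these sets one at a time without increasing the conditional expectation. The resulting outcome has $\Psi\le\mathbb E\,\Psi$, which gives C2. □

Theorems 4 and 5 imply Theorem 1. Applied with $m=1$ and an optimal fractional cover $z$, they also imply Theorem 2. It remains to prove Lemmas 3.3 and 3.4.

### 3.3 Flow Stage

We begin by comparing distances in the networks of two cores. The following lemma holds for any nonnegative edge costs.

**Lemma 3.5** *Let $C\ne D$ be cores, let $w\in W(D)$, and let $v$ be a vertex with $d_D(v^\circ)<L_D$.*

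*(a) $d_C(v^\circ)\le d_C(w^\circ)+d_D(v^\circ)$.*

*(b) If $C$ is clear of $D$, then $d_C(w^+)\le d_C(v^\circ)+d_D(v^\circ)$.*

*Proof.* Let $Q$ be the set of priced arcs on a shortest path to $v^\circ$ in $N_D$. The path stays within a ball of $D$, so all heads of arcs in $Q$ lie in $M_D^+$. Also, $Q$ leaves every member of $\mathcal H(D)$ whose inner part avoids $v$.

(a) By Lemma 3.2, an arc set of cost $d_C(w^\circ)$ leaves every $A\in\mathcal H(C)$ with $w\notin A^\circ$. It suffices to show that $Q$ leaves every $A\in\mathcal H(C)$ with $w\in A^\circ$ and $v\notin A^\circ$. By Lemma 3.1(c), $A\cap M_D\in\mathcal H(D)$. Its inner part avoids $v$, so some arc of $Q$ leaves it. The tail of this arc is in $A^\circ$. Its head is in $M_D^+$, and hence outside $A^+$. So the arc leaves $A$.

(b) Similarly, it suffices to show that the reversed arcs of $Q$ leave every $A\in\mathcal H(C)$ with $v\in A^\circ$ and $w\notin A^+$. By Lemma 3.1(d), $M_D\setminus A\in\mathcal H(D)$. Its inner part avoids $v$, so some $(u,u')\in Q$ leaves it. Then $u\notin A^+$ and $u'\notin M_D^+\setminus A^\circ$. Since $u'\in M_D^+$, we get $u'\in A^\circ$. So $(u',u)$ leaves $A$. □

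We also note that if an arc $a$ with tail $v$ leaves $B_C(\theta)$, then
$$d_C(v^\circ)\le\theta<d_C(v^\circ)+c_a.\tag{2}$$

*Proof of Lemma 3.3.* Let $f_C$ be a minimum-cost unit flow from start to end in $N_C$, where each priced arc $a$ has capacity $4z_a$ and the free arcs have infinite capacity. Such a flow exists by Lemma 3.2 and the max-flow min-cut theorem. Decompose it into paths, discarding cycles. Choose a path with probability equal to its flow, and prune its priced arcs to a minimal cover $F_C$. Then $\Pr[a\in F_C]\le4z_a$ and $\mathbb E\,c(F_C)\le c(f_C)$.

To bound the total cost, we color the cores as in [18]. Join two cores of the same level if one of them is not clear of the other. By P2, every subgraph of this graph has average degree at most $2b$, so $2b+1$ colors suffice for each level. The cores therefore split into at most $(2b+1)k$ classes, and within a class each core is clear of every other. It is enough to prove $\sum_{C\in\mathcal K}c(f_C)\le2Z$ for each class $\mathcal K$.

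We first show that
$$\sum_{C\in\mathcal K}L_C\le2\sum_ac_az_a.\tag{3}$$
The argument is the disjoint-balls bound familiar from Steiner network problems [1]. Let $C\ne D$ lie in $\mathcal K$, with $L_C\ge L_D$. Take $w\in W(D)\setminus M_C^+$. No member of $\mathcal H(C)$ contains $w^+$, so $d_C(w^+)=L_C$. By Lemma 3.5(b), no vertex $v$ satisfies both $d_C(v^\circ)<L_C/2$ and $d_D(v^\circ)<L_D/2$.

The arcs leaving $B_C(\theta)$ have total $z$-value at least 1. Integrating over $0\le\theta<L_C/2$ and using (2), we obtain
$$L_C/2\ \le\sum_{a=(v,v'):\ d_C(v^\circ)<L_C/2}c_az_a .$$
These sums range over disjoint sets of arcs for different $C\in\mathcal K$, which proves (3).

By LP duality for the capacity constraints, there are multipliers $\lambda_C(a)\ge0$ on the priced arcs such that
$$c(f_C)=\ell_C-4\sum_az_a\lambda_C(a),$$
where $\ell_C$ is the start-to-end distance in $N_C$ under the lengths $c+\lambda_C$. For an edge $e$ with arcs $a$ and $\bar a$, put
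$$c'_e=c_e+\sum_{C\in\mathcal K}\big(\lambda_C(a)+\lambda_C(\bar a)\big).$$
The halos and the classes do not depend on the costs, so (3) also holds for $c'$. Since $c'\ge c+\lambda_C$ on every arc,
$$\sum_{C\in\mathcal K}\ell_C\ \le\ 2\sum_ac'_az_a\ =\ 2Z+4\sum_{C\in\mathcal K}\sum_az_a\lambda_C(a).$$
Hence $\sum_{C\in\mathcal K}c(f_C)\le2Z$. □

### 3.4 Completion Stage

Let $F$ be a minimal cover of $C$, and let $a\in F$. By minimality, some member of $\mathcal H(C)$ is left by $a$ and by no other arc of $F$. Fix such a member and call it $Y_C(F,a)$. The next lemma says that, in the absence of a conflict, another core can finish its own cover just by reaching the tail of $a$.

**Lemma 3.6** *Let $C$ be clear of $D$, let $F$ be a minimal cover of $C$, and let $a\in F$ have tail $v$. If $Y_C(F,a)$ does not block $D$, then $\sigma_D(F)\le d_D(v^\circ)$.*

*Proof.* Write $Y=Y_C(F,a)$. By Lemma 3.2, it suffices to show that the edges underlying $F$ cover every $X\in\mathcal H(D)$ with $v\in X^\circ$.

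Suppose first that $Y^\circ$ contains an owner of $D$. Then $Y\cup X\in\mathcal H(C)$ by Lemma 3.1(c), so some $(u,u')\in F$ leaves $Y\cup X$. If $u\in Y^\circ$, this arc leaves $Y$, so it is $a$ and $u=v\in X^\circ$. If $u\notin Y^\circ$, then $u\in X^\circ$ directly. In both cases the arc leaves $X$.

Otherwise some owner of $D$ lies outside $Y^+$. Since $X\subseteq M_D$, some owner of $C$ lies outside $X^+$. So $Y\setminus X\in\mathcal H(C)$ by Lemma 3.1(d). Let $(u,u')\in F$ leave it, so that $u\in Y^\circ\setminus X^+$ and $u'\notin Y^+\setminus X^\circ$. Since $u\ne v$, this arc is not $a$, and it does not leave $Y$. Hence $u'\in Y^+$, which forces $u'\in X^\circ$. The edge $uu'$ covers $X$. □

We now measure how much of this help each core can expect. Regard every arc as a line segment, and let
$$\Omega=\{(a,\xi):z_a>0,\ 0\le\xi<c_a\}$$
be the set of *points*. Let $\nu$ be the measure on $\Omega$ with density $4z_a$ along the arc $a$, so that $\nu(\Omega)=4Z$. For a point $p=(a,\xi)$, where $a$ has tail $v$, put $\theta_C(p)=d_C(v^\circ)+\xi$.

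Fix an order of the arcs. For $0\le\theta<L_C$, let $a$ be the first arc of $F_C$ that leaves $B_C(\theta)$. By (2), there is a unique point $\pi_C(\theta)$ on $a$ with $\theta_C(\pi_C(\theta))=\theta$. These points form a random set $P_C$, the *trace* of $F_C$. The map $\pi_C$ is a piecewise translation of $[0,L_C)$ onto $P_C$, so it preserves length. For $p$ on the arc $a$, define
$$g_C(p)=\frac{\Pr[p\in P_C]}{4z_a}.$$
Lemma 3.3 gives $0\le g_C\le1$. For every nonnegative step function $\phi$ on $\Omega$,
$$\int_\Omega\phi\,g_C\,d\nu=\int_0^{L_C}\mathbb E\,\phi(\pi_C(\theta))\,d\theta.\tag{4}$$

Order the cores by nondecreasing level, breaking ties arbitrarily, and denote the order by $\prec$. For $D\prec C$, we define the part $P_{C,D}\subseteq P_C$ that is *useful to* $D$. If $C$ is not clear of $D$, it is empty. Otherwise it consists of the points $p=(a,\xi)\in P_C$ for which neither $B_C(\theta_C(p))$ nor $Y_C(F_C,a)$ blocks $D$. Put
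$$g_{C,D}(p)=\frac{\Pr[p\in P_{C,D}]}{4z_a},\qquad h_D(p)=\sum_{C\succ D}g_{C,D}(p).$$
Thus $h_D(p)$ measures the help available to $D$ at $p$. All these functions are step functions.

Our first claim is that, at any point, the cores with little help have small total weight.

**Claim 1** *For every $p\in\Omega$ and $\Lambda\ge0$,*
$$\sum_{D:\ h_D(p)\le\Lambda}g_D(p)\le2\Lambda+6b+1.$$

*Proof.* Fix $p=(a,\xi)$ and omit it from the notation. Let $\mathcal S=\{D:h_D\le\Lambda\}$ and $\Gamma=\sum_{D\in\mathcal S}g_D$.

For $D\prec C$, consider the event that $p\in P_C$ and at least one of $B_C(\theta_C(p))$ and $Y_C(F_C,a)$ blocks $D$. Let $\varepsilon_{C,D}$ be its probability divided by $4z_a$. By P1, $\sum_{D\prec C}\varepsilon_{C,D}\le2b\,g_C$. Also,
$$g_C\le g_{C,D}+\varepsilon_{C,D}+\mathbf 1[C\text{ is not clear of }D].$$
Multiply this inequality by $g_D$ and sum over the pairs $D\prec C$ in $\mathcal S$. The first term contributes at most $\Lambda\Gamma$. The second contributes at most $2b\Gamma$, since $g_D\le1$. The third contributes at most $b\Gamma$, by P2. As $g_D^2\le g_D$, we get
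$$\frac{\Gamma^2-\Gamma}{2}\ \le\sum_{D\prec C\text{ in }\mathcal S}g_Dg_C\ \le\ (\Lambda+3b)\,\Gamma .$$
The claim follows. □

Next we show that the help near a core cannot be concentrated in a few rare outcomes.

**Claim 2** *Let $D\prec C$ and $0<R<L_D$, and let $\Omega_R=\{p:\theta_D(p)\le R\}$. Then*
$$\Pr[\sigma_D(F_C)\le R]\ \ge\ \frac1{2R}\int_{\Omega_R}g_{C,D}\,d\nu .$$

*Proof.* We may assume that $C$ is clear of $D$. Consider the random set
$$I=\{\theta:\pi_C(\theta)\in P_{C,D}\cap\Omega_R\}.$$
The integral equals the expected length of $I$. If $I\ne\emptyset$, then $\sigma_D(F_C)\le R$ by Lemma 3.6. It therefore suffices to show that $I$ always has length at most $2R$.

Put $\theta_1=\min_{w\in W(D)}d_C(w^\circ)$ and $\theta_2=\max_{w\in W(D)}d_C(w^+)$. Take $\theta\in I$, and write $\pi_C(\theta)=(a,\xi)$, where $a$ has tail $v$. Then
$$\theta=d_C(v^\circ)+\xi,\qquad d_D(v^\circ)+\xi\le R<L_D .$$
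The ball $B_C(\theta)$ does not block $D$, so one of two cases holds.

- Some owner of $D$ is in the inner part of the ball. Then $\theta_1\le\theta$, and Lemma 3.5(a) gives $\theta\le\theta_1+d_D(v^\circ)+\xi\le\theta_1+R$.
- Some owner of $D$ is outside $B_C(\theta)^+$. Then $\theta<\theta_2$, and Lemma 3.5(b) gives $\theta_2\le d_C(v^\circ)+d_D(v^\circ)\le\theta+R$.

Hence $I\subseteq[\theta_1,\theta_1+R]\cup[\theta_2-R,\theta_2]$. □

We can now charge the completion cost of a core to the points of its own trace, with a discount that is exponential in the available help.

**Claim 3** *For every core $D$,*
$$\mathbb E\,\rho_D\le3\int_\Omega g_D\exp(-qh_D/2)\,d\nu .$$

*Proof.* For $0\le\theta<L_D$, put $\eta(\theta)=\frac q2\,\mathbb E\,h_D(\pi_D(\theta))$. Let $0<R<L_D$. Independence of the samples and Claim 2 give
$$\Pr[\rho_D>R]\le\prod_{C\succ D}\big(1-q\Pr[\sigma_D(F_C)\le R]\big)\le\exp\Big(-\frac q{2R}\int_{\Omega_R}h_D\,d\nu\Big).$$
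Since $h_D\ge h_Dg_D$, identity (4) yields
$$\Pr[\rho_D>R]\le\exp\Big(-\frac1R\int_0^R\eta(\theta)\,d\theta\Big).$$

We integrate this bound using the Pólya–Knopp inequality [12], whose short proof we include. The average of $\ln\theta$ over $(0,R)$ is $\ln R-1$. So, by Jensen's inequality,
$$\begin{aligned}\exp\Big(-\frac1R\int_0^R\eta(\theta)\,d\theta\Big)&=\frac{\exp(1)}R\exp\Big(\frac1R\int_0^R\ln\big(\theta\exp(-\eta(\theta))\big)\,d\theta\Big)\\&\le\frac3{R^2}\int_0^R\theta\exp(-\eta(\theta))\,d\theta .\end{aligned}$$
Recall that $\rho_D\le L_D$. Integrating over $R$, and using $\int_\theta^\infty R^{-2}\,dR=1/\theta$, we get
$$\mathbb E\,\rho_D=\int_0^{L_D}\Pr[\rho_D>R]\,dR\le3\int_0^{L_D}\exp(-\eta(\theta))\,d\theta .$$
By convexity, $\exp(-\eta(\theta))\le\mathbb E\exp\big(-q\,h_D(\pi_D(\theta))/2\big)$. A second use of (4) finishes the proof. □

*Proof of Lemma 3.4.* For $h\ge0$ we have $\exp(-qh/2)=\int_h^\infty\frac q2\exp(-q\Lambda/2)\,d\Lambda$. By Claim 1, every point $p$ therefore satisfies
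$$\sum_Dg_D(p)\exp(-qh_D(p)/2)\le\int_0^\infty\frac q2\exp(-q\Lambda/2)\,(2\Lambda+6b+1)\,d\Lambda=\frac4q+6b+1 .$$
Now sum Claim 3 over all cores and use $\nu(\Omega)=4Z$. □

The proofs of Theorems 1 and 2 are now complete.

## 4. Algorithm for Requirements in a Narrow Range

We now prove Theorem 3. Let $r=k-\Delta$. An *$r$-fan* of a terminal $t$ is a set of $r$ paths from $t$ to $(T\setminus\{t\})\cup\{s\}$, no two of which share an edge or a vertex other than $t$ and $s$. A cheapest $r$-fan can be found by a minimum-cost flow computation. We use the following theorem of Chuzhoy and Khanna.

**Theorem 6 ([5]; see [3, Theorem 4.2])** *The sum, over all $t\in T$, of the cost of a cheapest $r$-fan of $t$ is at most $8r$ times the optimum of the uniform instance with requirement $r$.*

*Proof of Theorem 3.* Initialize $H$ to the union of the cheapest $r$-fans of all terminals. Every requirement is at least $r$, so Theorem 6 gives $c(H)\le8k\cdot\mathsf{OPT}$.

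Let $A$ be a biset with $j\ge1$ terminals in its inner part, and consider the fan of one of them. At most $j-1$ of its paths end in $A^\circ$. Each of the others contains a vertex of $\partial A$ or an edge covering $A$, and these vertices and edges are distinct. Hence
$$\psi_H(A)\ge r-j+1,\tag{5}$$
and this remains true as $H$ grows.

Starting from this $H$, run the phases $i=r,\dots,1$ of Section 3.1 with every requirement replaced by $r$. The vector $x$ is feasible for these smaller requirements. In phase $i$, every terminal has connectivity at least $r-i$, and every tight biset has value $r-i$. So all terminals in the inner part of a tight biset are its owners, and by (5) there are more than $i$ of them. We may therefore start the augmentation procedure with $m=i$. By Theorems 4 and 5, these phases cost
$$\sum_{i=1}^{r}O\Big(\frac k{\sqrt i}\Big)\frac{c(x)}i=O(k)\,c(x).$$

At this point every terminal satisfies $\kappa_H(t)\ge r\ge r_t-\Delta$. Restore the original requirements and run the phases $i=\Delta,\dots,1$. They produce a feasible solution at an additional cost of $\sum_{i=1}^{\Delta}O(k)\,c(x)/i$. Since $c(x)\le\mathsf{OPT}$, the total cost is $O(k\log(\Delta+2))\cdot\mathsf{OPT}$. □

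## 5. REFERENCES

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM Journal on Computing*, 24(3):440–456, 1995.

[2] T. Chakraborty, J. Chuzhoy, and S. Khanna. Network design for vertex connectivity. In *STOC*, 2008.

[3] C. Chekuri and N. Korula. A graph reduction step preserving element-connectivity and applications. arXiv:0902.2795, 2009.

[4] J. Cheriyan, S. Vempala, and A. Vetta. Network design via iterative rounding of setpair relaxations. *Combinatorica*, 26(3):255–275, 2006.

[5] J. Chuzhoy and S. Khanna. Algorithms for single-source vertex connectivity. In *FOCS*, 2008.

[6] J. Chuzhoy and S. Khanna. An $O(k^3\log n)$-approximation algorithm for vertex-connectivity survivable network design. In *FOCS*, 2009.

[7] J. Fakcharoenphol and B. Laekhanukit. An $O(\log^2k)$-approximation algorithm for the $k$-vertex connected spanning subgraph problem. In *STOC*, 2008.

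[8] L. Fleischer, K. Jain, and D. P. Williamson. Iterative rounding 2-approximation algorithms for minimum-cost vertex connectivity problems. *Journal of Computer and System Sciences*, 72(5):838–867, 2006.

[9] A. Frank and T. Jordán. Minimal edge-coverings of pairs of sets. *Journal of Combinatorial Theory, Series B*, 65(1):73–110, 1995.

[10] M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson. Improved approximation algorithms for network design problems. In *SODA*, pages 223–232, 1994.

[11] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost sharing: Simpler and better approximation algorithms for network design. *Journal of the ACM*, 54(3), 2007.

[12] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

[13] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

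[14] G. Kortsarz and Z. Nutov. Approximating $k$-node connected subgraphs via critical graphs. *SIAM Journal on Computing*, 35(1):247–257, 2005.

[15] Y. Long, S. Mahabadi, and J. Tarnawski. Online vertex connectivity augmentation. arXiv:2611.15669, 2026.

[16] D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. arXiv:2404.07441, 2024.

[17] Z. Nutov. A note on rooted survivable networks. *Information Processing Letters*, 109, 2009.

[18] Z. Nutov. Approximating minimum-cost connectivity problems via uncrossable bifamilies. *ACM Transactions on Algorithms*, 9(1), Article 1, 2012.

[19] Z. Nutov. Erratum: Approximating minimum-cost connectivity problems via uncrossable bifamilies. *ACM Transactions on Algorithms*, 14(3), 2018.
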